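\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[noline,boxed,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\best}{\Lambda_{\textit{best}}}
\newcommand{\chk}{\Lambda_{\textit{check}}}
\newcommand{\loc}{\Lambda_{\textit{local}}}
\newcommand{\etd}{\upsilon^*_{\textit{best}}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Dimension-Free Best Arm Identification for Convex Function Classes: No Needles in a Convex Haystack}
\author{Claude}
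\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study noiseless best arm identification over a known function class and ask how much harder it is to find a best arm than to check a proposed one. For general classes on $n$ arms, checking can take one query while finding takes $n-1$. We show that no such gap exists when the class is a convex set of real-valued functions. If every arm can be tested for optimality with $V$ adaptive queries, then a best arm can be found with $O(\min\{V^3,\upsilon^3V\}\log n)$ queries, where $\upsilon$ is the extended teaching dimension. The guarantee is deterministic and exact, and does not depend on the dimension of the class, on a discretization, or on the gaps between arms. The proof runs the test on mixtures of plays against an adversary and finds a fixed point on a low-dimensional complex of ties. For non-adaptive tests we obtain $O(V^2\log n)$, and we show that this is optimal up to a factor $\log V$ in the transductive version of the problem. In particular, on any graph of degree $D$, any convex class of functions without spurious local minima can be minimized with $O(D^2\log n)$ queries.
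\end{abstract}

\section{Introduction}

A learner who faces $n$ alternatives and can evaluate only a few of them must rely on structure. In the realizable setting, the structure is a known class $\F$ containing the true score function. The general bounds for this problem multiply a certificate size by a measure of the size of the class. Amin, Kearns and Syed \cite{aks} bound the number of queries by the haystack dimension times $\log|\F|$. The algorithm \texttt{GRAILS} of Katz-Samuels, Mason, Jamieson and Nowak \cite{kmjn} pays an extended teaching dimension times $\log(n)\log(1/P)$, where $P$ is the prior mass of the true function after its values have been discretized.

The classes to which \texttt{GRAILS} is applied come from \emph{convex sets} of regressors, such as linear models, kernel balls and convex functions, possibly cut down by linear side information. There, convexity serves computation: the version space splits into convex pieces, one per candidate arm, and each piece can be sampled. Our interest is in what convexity does to the number of queries.

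The standard hard instance is the needle in a haystack, in which one unknown arm scores $-1$ and the others score $0$. The needle is easy to recognize and hard to find. Averaging spoils this example. Its convex hull contains functions with many shallow dips, and for these it is expensive even to recognize the best arm. This suggests a question: \emph{in a convex class, can the best arm be easy to check and yet hard to find?}

We prove that it cannot. A check returns a single bit, and a failed check may rule out only the arm that was checked. Nevertheless, in every convex class, finding costs at most a polynomial in the cost of checking, times $\log n$. When the extended teaching dimension is bounded, the two costs agree up to a factor $O(\log n)$.

\section{Problem Setup}

There are $n$ arms, and we identify a score function with a vector $f\in\R^n$. The learner knows a nonempty class $\F\subset\R^n$ containing the true function $f^*$. Querying arm $i$ returns the real number $f^*_i$. Algorithms are deterministic and must be correct for every $f^*\in\F$. We count only queries.

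Our upper bounds also hold in the \emph{transductive setting} \cite{fjjr}, where the learner selects among $m$ \emph{items} whose values are known affine functions $\ell_1,\dots,\ell_m$ of $f$. The \emph{standard setting} is the case $m=n$ and $\ell_j(f)=f_j$. Write $B(f)=\argmin_{j\in[m]}\ell_j(f)$ for the set of best items. We compare three minimax quantities.
\begin{itemize}[leftmargin=.5cm]
\item \textbf{Best arm identification:} $\best(\F)$ is the least worst-case number of queries needed to output an element of $B(f^*)$.
\item \textbf{Checking:} A \emph{checker} for $j$ is an algorithm that accepts if $j\in B(f^*)$ and rejects otherwise. $\chk(\F)$ is the least $V$ such that every item has a checker making at most $V$ queries.
\item \textbf{Non-adaptive checking:} $\loc(\F)$ is defined in the same way, except that the checker for $j$ must query a fixed set $N_j\subset[n]$.
\end{itemize}
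For $K\subset\R^n$, let $K[I,g]=\{f\in K: f_i=g_i\ \forall i\in I\}$. The extended teaching dimension for best arm identification \cite{kmjn} is
\[
\etd(\F)=\max_{g\in\R^n}\ \min\bigl\{|I| : \exists j\ \ \forall f\in\F[I,g],\ j\in B(f)\bigr\}.
\]
Our results are as follows.
\begin{itemize}[leftmargin=.5cm]
\item \textbf{Finding reduces to checking.} We associate with every convex class a \emph{tie dimension} $\kappa\le\min\{\etd,\chk\}$ and prove that $\best=O((\kappa+1)^3\chk\log m)$ and $\best=O(\chk^3\log m)$ (Theorem~\ref{thm:main}).
\item \textbf{A nearly tight bound for non-adaptive checks.} We prove that $\best=O((\kappa+1)\loc\log m)$ (Theorem~\ref{thm:local}). In the transductive setting this is optimal in all three parameters, up to a factor $\log\kappa$ (Theorem~\ref{thm:lower}).
\item \textbf{Separations.} The reduction fails if the values are rounded, and it fails if $\chk$ is replaced by $\etd$ (Propositions~\ref{prop:round} and~\ref{prop:etd}).
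\end{itemize}

\section{Related Work}

The closest works are \cite{aks,kmjn}, which adapt the teaching dimension arguments of Heged\H{u}s \cite{heg} to best arm identification. Like \texttt{GRAILS}, our algorithm greedily reduces a worst-case potential and treats the version space as a union of convex sets indexed by arms. Its potential, however, is a measure on arms and not on functions. Brukhim et al.\ \cite{bpds} give combinatorial and computational barriers to a theory for arbitrary classes.

\textbf{Verification and convexity in bandits:} Karnin \cite{karnin} shows that in several noisy structured problems, identification is essentially as easy as verification when the failure probability is very small. In that regime the cost of producing a candidate is a lower-order term. It is this cost that we bound. The decision-estimation coefficient \cite{fkqr,frss} is a precedent for trading the size of a convex model class for the number of decisions. Those bounds assume bounded rewards and depend on the target accuracy, so they do not apply to exact identification without a gap.

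\textbf{Centerpoints:} For convex functions on $\R^d$, a subgradient at a centerpoint discards a $1/(d+1)$ fraction of the candidates \cite{bo,hj}. See \cite{kerger} for the complexity of that class under exact value queries. Our main lemma plays the role of the centerpoint theorem for an arbitrary convex \emph{set} of functions, whose domain comes with no geometry. That covering dimension can stand in for linear dimension in such statements is known from Karasev's topological central point theorem \cite{karasev}, although we do not use that theorem. Running a decision procedure on a parametrized input is also the idea of parametric search \cite{megiddo}.

\textbf{Search on graphs:} Minimizing a function on $\{0,1\}^d$ with a unique local minimum can require $2^{\Omega(d)}$ queries \cite{aldous}. Logarithmically many queries suffice on any undirected graph if each query reveals an edge on a shortest path to the target \cite{eks}. Corollary~\ref{cor:graph} needs no such metric feedback.

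\section{No Shortcut Through Rounding or Teaching}

In \cite{kmjn}, a convex set of regressors is turned into a finite class by rounding its values. Rounding can bring the needle back, which is why we work with exact values.

\begin{proposition}\label{prop:round}
There is a convex subset of $\R^n$ whose rounding to $\{-1,1\}^n$ is a class with $\chk\le1$ and $\best=n-1$.
\end{proposition}

One might also hope that convexity simply removes the size term from the known bounds, leaving a polynomial in $\etd$ and $\log n$. It does not.

\begin{proposition}\label{prop:etd}
In the standard setting, for infinitely many $n$ there is a convex polyhedron $\F\subset\R^n$ with $\etd(\F)\le4$ and $\best(\F)=\Omega(n)$.
\end{proposition}

\textbf{Techniques:} Proposition~\ref{prop:etd} is a real-valued version of the problem of finding a violated Tseitin constraint on an expander \cite{urq,lnnw}. A teacher who knows $f^*$ can point to a short certificate, but the learner cannot locate one. A checker, unlike a teacher, has to locate its own certificate.

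\section{From Checking to Best Arm Identification}

Let $\F$ be convex, with relative interior $\ri\F$ and affine hull $\aff\F$. Its \emph{tie dimension} is
\[
\kappa(\F)=\max_{g\in\ri\F}\ \dim\operatorname{span}\bigl\{(\ell_j-\ell_{j'})|_{\aff\F}: j,j'\in B(g)\bigr\}.
\]
This is the largest number of independent ties for first place that can hold away from the boundary of $\F$. For convex functions on a path, $\kappa=1$, although the class has dimension $n$.

\begin{proposition}\label{prop:basic}
In the standard setting, $\chk(\F)\le\best(\F)+2$. In either setting, every convex $\F$ satisfies $\kappa(\F)\le\min\{\etd(\F),\chk(\F)\}$.
\end{proposition}

\subsection{The Algorithm}

Fix a probability vector $w$ on $[m]$ with positive entries. Let $b(f)=\min B(f)$ be the first best item of $f$. The items \emph{alive} in a version space $K$, and its potential, are
\[
A(K)=\{b(f):f\in K\},\qquad
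\Phi(K)=\begin{cases}w(A(K))&\text{if }|A(K)|\ge2,\\0&\text{otherwise.}\end{cases}
\]
Algorithm~\ref{alg} looks $T$ queries ahead and minimizes the worst-case potential. It is written for $f^*\in\ri\F$. A limiting argument, given in the proof of Theorem~\ref{thm:main}, extends it to the boundary at no cost.

\begin{algorithm}[t]
$K\longleftarrow\ri\F$\;
\While{$|A(K)|\ge2$}{
Choose an adaptive strategy with at most $T$ queries that minimizes $\max_{f\in K}\Phi(K[I_f,f])$, where $I_f$ is the set it queries on $f$\;
Run it on $f^*$ and set $K\longleftarrow K[I_{f^*},f^*]$\;
}
\Return the element of $A(K)$
\caption{Greedy elimination with look-ahead $T$}\label{alg}
\end{algorithm}

\subsection{The Upper Bound}

\begin{theorem}\label{thm:main}
Let $\F$ be convex, $V=\chk(\F)$ and $\kappa=\kappa(\F)$. There is an algorithm that, for every $f^*\in\F$, outputs a best item after at most
\[
(\kappa+2)\cdot\min\{V+2,\ (\kappa+3)^2\}\cdot V\cdot\ln(e/w_*)
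\]
queries, where $w_*=\min_{j\in B(f^*)}w_j$. For uniform $w$, the last factor is $\ln(em)$.
\end{theorem}

\textbf{Comparison to prior work:} In the standard setting, Theorem~\ref{thm:main} and Proposition~\ref{prop:basic} give
\[
\chk-2\ \le\ \best\ \le\ \min\bigl\{(\etd+3)^3\,\chk,\ (\chk+2)^3\bigr\}\,\ln(en).
\]
The corresponding bounds of \cite{aks,kmjn} lose a factor $\log|\F|$ or $\log(1/P)$. For a continuous class, these factors grow with its dimension and diverge as the discretization is refined. By Proposition~\ref{prop:etd}, no bound in terms of $\etd$ and $\log n$ alone can be polynomial. To our knowledge, Theorem~\ref{thm:main} is the first bound for all convex classes that is polynomial in a lower bound on $\best$ and in $\log n$. Unlike \texttt{GRAILS}, it comes with no guarantee on running time.

\textbf{Techniques:} Suppose that an adversary can answer $T$ queries while keeping nearly all items alive. Each set $\{f:b(f)=j\}$ is convex, so an average of a few of its transcripts still keeps many items alive, and no checker can accept it. We obtain a contradiction by constructing an average that is accepted. The averages are parametrized by a complex of dimension at most $\kappa$ whose faces are the possible ties, and Kakutani's theorem selects the parameter. The difficulty is that a checker's next query depends discontinuously on the answers so far. Because the complex has low dimension, only $\kappa+2$ competing queries need to be asked at any parameter value, and asking all of them restores continuity.

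The product of $\chk$ and $\log n$ is essentially unavoidable, even when $\kappa=1$.

\begin{proposition}\label{prop:tree}
In the standard setting, for all $q\ge3$ and $h\ge1$ there is a convex class on $n\le2q^h$ arms with $\kappa\le1$, $\loc\le q+2$ and $\best\ge(q-1)h$.
\end{proposition}

\section{A Nearly Tight Bound for Non-Adaptive Checks}

Many classes come with a first-order optimality condition, so that an arm is checked by examining a fixed neighborhood. In that case a single check per phase is enough.

\begin{theorem}\label{thm:local}
Let $\F$ be convex. There is an algorithm that, for every $f^*\in\F$, outputs a best item after at most $(\kappa(\F)+2)\,\loc(\F)\ln(e/w_*)$ queries.
\end{theorem}

\begin{corollary}\label{cor:graph}
Let the arms be the vertices of a graph of maximum degree $D$. Let $\F$ be a convex class such that, for every $f\in\F$, any vertex scoring no higher than its neighbors is a global minimizer. Then $\best(\F)\le(D+1)(D+3)\ln(en)$.
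\end{corollary}

Indeed, $\kappa\le\loc\le D+1$. The graph may be arbitrary, for instance an expander. On $\{0,1\}^d$, the class of all functions without spurious local minima requires exponentially many queries \cite{aldous}, whereas each of its convex subclasses requires only $O(d^3)$.

Our last result shows that the dependence on $\kappa$ is necessary.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $r\ge4d$ be integers. For all sufficiently large $h$, there is a convex class in the transductive setting with
\[
m\le d^{2h},\qquad \kappa\le4d,\qquad \loc\le2r,\qquad \best\ge r(d-1)h .
\]
\end{theorem}

Thus Theorem~\ref{thm:local} is tight up to a factor $O(\log\kappa)$. Taking $r=4d$ shows that, in the transductive setting, checks of cost $V$ can coexist with a search cost of $\Omega(V^2\log m/\log V)$.

\section{Conclusion}

In a convex class, the price of finding over checking is at most polynomial in the tie dimension and logarithmic in the number of items. Several questions remain. For adaptive checks, we know only that the exponent of $\kappa$ lies between $1$ and $3$. Our lower bound on that exponent uses the transductive setting, and we do not know whether it holds when the items themselves can be queried. We also do not know whether the reduction extends to randomized checkers, or when it can be made computationally efficient.

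\begin{thebibliography}{99}\small
\bibitem{aks} K. Amin, M. Kearns, U. Syed. Bandits, query learning, and the haystack dimension. \emph{COLT}, 2011.
\bibitem{kmjn} J. Katz-Samuels, B. Mason, K. Jamieson, R. Nowak. Practical, provably-correct interactive learning in the realizable setting: the power of true believers. \emph{NeurIPS}, 2021.
\bibitem{fjjr} T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. \emph{NeurIPS}, 2019.
\bibitem{heg} T. Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. \emph{COLT}, 1995.
\bibitem{bpds} N. Brukhim, A. Pacchiano, M. Dud\'ik, R. Schapire. On the hardness of bandit learning. \emph{COLT}, 2025.
\bibitem{karnin} Z. Karnin. Verification based solution for structured MAB problems. \emph{NeurIPS}, 2016.
\bibitem{fkqr} D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.
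\bibitem{frss} D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.
\bibitem{bo} A. Basu, T. Oertel. Centerpoints: a link between optimization and convex geometry. arXiv:1511.08609.
\bibitem{hj} S. Har-Peled, M. Jones. Journey to the center of the point set. arXiv:1712.02949.
\bibitem{kerger} P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335.
\bibitem{karasev} R. Karasev. A topological central point theorem. arXiv:1011.1802.
\bibitem{megiddo} N. Megiddo. Combinatorial optimization with rational objective functions. \emph{Math. Oper. Res.}, 1979.
\bibitem{aldous} D. Aldous. Minimization algorithms and random walk on the $d$-cube. \emph{Ann. Probab.}, 1983.
\bibitem{eks} E. Emamjomeh-Zadeh, D. Kempe, V. Singhal. Deterministic and probabilistic binary search in graphs. \emph{STOC}, 2016.
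\bibitem{urq} A. Urquhart. Hard examples for resolution. \emph{J. ACM}, 1987.
\bibitem{lnnw} L. Lov\'asz, M. Naor, I. Newman, A. Wigderson. Search problems in the decision tree model. \emph{SIAM J. Discrete Math.}, 1995.
\bibitem{hlw} S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. \emph{Bull. AMS}, 2006.
\bibitem{kak} S. Kakutani. A generalization of Brouwer's fixed point theorem. \emph{Duke Math. J.}, 1941.
\bibitem{ny} A. Nemirovski, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{shamir} A. Shamir. How to share a secret. \emph{Comm. ACM}, 1979.
\end{thebibliography}

\appendix

\section{Separation Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Round $\{f:\sum_if_i\le0\}$ coordinatewise, sending $0$ to $-1$. The result is $\{-1,1\}^n\setminus\{(1,\dots,1)\}$. An arm is best exactly when its score is $-1$, so one query checks it and $n-1$ queries find a best arm. After $n-2$ answers equal to $1$, either remaining arm can be the unique best arm.
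\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:etd}]
There is an $\alpha\in(0,1]$ such that, for infinitely many $N\ge8$, some cubic graph on $N$ vertices has at least $\alpha|C|$ edges leaving every vertex set $C$ with $|C|\le N/2$ \cite{hlw}. Orient its edges. The arms are the vertices, the edges, and one further arm $0$. Regard $f_e-2$ as a flow on edge $e$, and let $\dv_v(f)$ be the net outflow at $v$. Define
\[
\F=\{f: f_0=0,\ \ 1\le f_e\le3\text{ for all edges }e,\ \ f_j+\dv_v(f)\ge0\text{ for all vertices }j\ne v\}.
\]

\textbf{Step 1: Teaching.} For any $g$ the outflows sum to zero, so $\dv_v(g)\le0$ for some $v$. Let $I$ consist of $v$ and its three edges. Every $f\in\F[I,g]$ is nonnegative on all arms other than $v$. Hence $v$ is best if $g_v<0$, and arm $0$ is best otherwise.

\textbf{Step 2: The adversary.} Let $\delta=N^{-2}$. A flow has \emph{sink} $j$ if its net outflow is $\delta$ at every other vertex. If such a flow is bounded by $1$, then setting $f_j=-\delta$ and $f_v=1$ at the other vertices gives a member of $\F$ with unique best arm $j$. Routing along a spanning tree gives a flow with a sink that is bounded by $N\delta$. Pushing $N\delta$ units along a path moves the sink to the other end of that path.

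The adversary maintains such a flow, together with the component $C$ containing the sink in the graph of unqueried edges. It answers $1$ at vertices and $0$ at arm $0$. If a queried edge would disconnect $C$, it first moves the sink into a largest part, along a path in $C$ of previously unqueried edges. It answers each edge query according to the current flow.

A query at most halves $|C|$. So when $|C|$ first drops to $N/2$ or below, it exceeds $N/4$, and at least $\alpha N/4$ edges have been queried. After fewer than $\alpha N/4$ queries, therefore, $|C|>N/2$ and $C$ contains two unqueried vertices. The sink can be moved to either of them without changing any answer. The resulting flow is bounded by $(N/4+2)N\delta\le1$. Hence $\best\ge\alpha N/4=\Omega(n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
The arms are the vertices of the complete $q$-ary tree of depth $h$, and $\F$ is the convex hull of the functions $\mathrm{dist}(\cdot,v)$ over leaves $v$. These functions are convex along paths, so local minima are global and $\loc\le q+2$. A member of $\ri\F$ is a mixture giving every leaf positive weight. Every internal vertex has degree at least three, so such a mixture is strictly convex along paths and has at most two minimizers. Thus $\kappa\le1$.

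The adversary keeps a current vertex, initially the root, and a set of live children. When a query falls in the subtree of a live child, it discards that child. All leaves below the remaining children then give the same answer. When one live child remains, the adversary moves to it. This forces $q-1$ queries per level.
\end{proof}

\section{Best Arm Identification Proofs}

\subsection{Preliminaries}

Throughout, $K$ is a nonempty set of the form $(\ri\F)[I,g]$. Such a set is convex and open in $\aff K$. The checkers for $\F$ are correct on $K$. For $g\in K$, the differences of the items of $B(g)$, restricted to $\aff K$, span a space of dimension at most $\kappa$. Each set $\{f:b(f)=j\}$ is an intersection of open and closed halfspaces, and so is convex.

\begin{lemma}\label{lem:cert}
Let $g\in K$, and suppose that $j_0\in B(f)$ for all $f\in K[I,g]$. Then the functions $(\ell_j-\ell_{j_0})|_{\aff K}$, $j\in B(g)$, depend only on the coordinates in $I$ and span a space of dimension at most $|I|$. Moreover, $B$ is constant on $K[I,g]$.
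\end{lemma}

\begin{proof}
Let $u$ be the difference of two points of $\aff K$ that agree on $I$. For small $t>0$ we have $g\pm tu\in K[I,g]$. For $j\in B(g)$, the affine function $\ell_j-\ell_{j_0}$ is nonnegative at both points and zero at $g$, so it is constant in the direction $u$. It is therefore an affine function of $f|_I$ vanishing at $g|_I$, which gives the dimension bound. It also follows that $B(g)\subset B(f)$ for all $f\in K[I,g]$. Exchanging $f$ and $g$ gives equality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
To check arm $j$, find a best arm and compare the two scores. For the second claim, apply Lemma~\ref{lem:cert} with $K=\ri\F$, taking for $I$ either a teaching set for $g$ or the set queried on $g$ by the checker for $b(g)$.
\end{proof}

We use two standard topological facts. The first is Kakutani's theorem \cite{kak}: a correspondence from a nonempty compact convex subset of Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point. The second is the following.

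\begin{lemma}\label{lem:cover}
Let $X$ be a finite union of polytopes of dimension at most $k$. Every finite open cover of $X$ has a finite open refinement such that each point lies in the closures of at most $k+1$ members.
\end{lemma}

\begin{proof}
Triangulate $X$ so finely that every vertex star lies in a member of the cover. For each vertex, take the set of points whose barycentric coordinate at that vertex exceeds $1/(k+2)$.
\end{proof}

\textbf{The complex of ties.} Regard the $\ell_j$ as points of the finite-dimensional space of affine functions on $\aff K$. Fix $\sigma\subsetneq[m]$, possibly empty. For $g\in K$ and $j\notin\sigma$, define
\begin{align*}
Y&=\conv\{\ell_{j'}:j'\notin\sigma\}, & Y_g&=\argmin_{p\in Y}p(g),\\
X&=\bigcup\{Y_g: g\in K,\ B(g)\supsetneq\sigma\}, & O_j&=Y\setminus\bigcup\{Y_g:g\in K,\ B(g)\supsetneq\sigma,\ j\notin B(g)\}.
\end{align*}
If $B(g)\supsetneq\sigma$, then $Y_g=\conv\{\ell_j:j\in B(g)\setminus\sigma\}$. Hence $X$ is a finite union of polytopes of dimension at most $\kappa$, and each $O_j$ is open in $Y$.

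The sets $O_j$ cover $Y$. To see this, write $p\in Y$ as a convex combination of the $\ell_{j'}$, $j'\notin\sigma$, and take $j$ with a positive coefficient. Whenever $p\in Y_g$ and $B(g)\supsetneq\sigma$, the value $p(g)$ is the minimum over all items, which forces $j\in B(g)$. So $p\in O_j$. Finally, by definition,
\begin{equation}\label{eq:tie}
B(g)\supsetneq\sigma\ \text{ and }\ p\in Y_g\cap O_j\quad\Longrightarrow\quad\sigma\cup\{j\}\subset B(g).
\end{equation}

\subsection{Adversaries and Mixtures}

Theorem~\ref{thm:main} follows from a guarantee for a single phase.

\begin{lemma}\label{lem:progress}
Suppose that $W=\Phi(K)>0$, and let $(T,\eta)$ be either of the pairs
\[
\Bigl((\kappa+2)V,\ \frac1{V+2}\Bigr),\qquad\Bigl((\kappa+2)(\kappa+3)V,\ \frac1{\kappa+2}\Bigr).
\]
Then some strategy with at most $T$ queries always reduces the potential to at most $(1-\eta)W$.
\end{lemma}

Until the end of its proof, we suppose that Lemma~\ref{lem:progress} fails for the given pair. Then
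\begin{equation}\label{eq:light}
w_j<\eta W\quad\text{for every }j\in A(K).
\end{equation}
Otherwise the checker for $j$ would be a successful strategy: rejection removes $j$, and acceptance makes the potential zero by Lemma~\ref{lem:cert}.

A \emph{history} is a sequence $s$ of at most $T$ arms, and $I(s)$ is the set of its entries. If the learner cannot guarantee success with its remaining budget, then every query has a consistent answer after which this is still so. Choosing such answers recursively, we obtain a function $f^s\in K$ for each history, with two properties:
\begin{align}
&f^{s'}=f^s\text{ on }I(s)\text{ whenever $s$ is a prefix of $s'$};\label{eq:causal}\\
&w\bigl(A(K[I(s),f^s])\bigr)>(1-\eta)W.\label{eq:deep}
\end{align}

A \emph{mixture} is a probability distribution $\mu$ on the finite set of histories. Its \emph{length} is the greatest length of a history in its support. Put
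\[
g_\mu=\sum_s\mu(s)f^s\in K,\qquad I(\mu)=\bigcap_{s:\,\mu(s)>0}I(s),\qquad K_\mu=K[I(\mu),g_\mu].
\]
We say that $\mu'$ \emph{extends} $\mu$ if a sample from $\mu'$ can be produced by sampling from $\mu$ and appending further, possibly random, arms. In that case $I(\mu)\subset I(\mu')$, and \eqref{eq:causal} gives $g_{\mu'}\in K_\mu$.

Call $\mu$ \emph{decided} if $B$ is constant on $K[I,g_\mu]$ for some $I\subset I(\mu)$ with $|I|\le V$. By Lemma~\ref{lem:cert}, this holds whenever a checker accepts $g_\mu$ while querying only arms of $I(\mu)$.

\begin{lemma}\label{lem:small}
A mixture supported on at most $1/\eta-1$ histories is not decided.
\end{lemma}

\begin{proof}
By \eqref{eq:deep} and a union bound, the items alive in $K[I(s),f^s]$ for every $s$ in the support have total weight greater than $\eta W$. By \eqref{eq:light}, there are at least two of them. For each such $j$, choose $h^s\in K[I(s),f^s]$ with $b(h^s)=j$. Then $h=\sum_s\mu(s)h^s$ lies in $K_\mu$ and has $b(h)=j$. So $B$ is not constant on $K_\mu$.
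\end{proof}

\subsection{The Crossing Lemma}

Say that $I_0\subset[n]$ \emph{reads} $\sigma$ if the functions $(\ell_j-\ell_{j'})|_{\aff K}$, $j,j'\in\sigma$, depend only on the coordinates in $I_0$. Given such $I_0$ and $\sigma$, call $\mu$ \emph{flat} if $I_0\subset I(\mu)$ and all items of $\sigma$ have the same value at $g_\mu$. Convex combinations and extensions of flat mixtures are flat.

\begin{lemma}\label{lem:cross}
Let $I_0$ read $\sigma\subsetneq[m]$, and let $\mu^+,\mu^-$ be flat mixtures of length at most $t\le T-(\kappa+2)V$. If $\sigma\ne\emptyset$, assume that $B=\sigma$ throughout $K_{\mu^+}$ and that $B\cap\sigma=\emptyset$ throughout $K_{\mu^-}$. Then some decided mixture $\mu$ of length at most $t+(\kappa+2)V$ has $B(g_\mu)\supsetneq\sigma$.
\end{lemma}

\begin{proof}
Suppose not. Let $\M$ be the compact set of flat mixtures of length at most $t+(\kappa+2)V$.

\textbf{Step 1: Making the checkers robust.} For $I\subset[n]$, let
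\[
Q(I)=\{g_\mu|_I:\mu\in\M,\ I\subset I(\mu)\},
\]
a compact subset of $\R^I$. For $j\notin\sigma$ and $a\ge0$, define
\begin{align*}
R^0_j(I)&=\R^I\setminus\{g_\mu|_I:\mu\in\M,\ \sigma\cup\{j\}\subset B(g_\mu)\},\\
R^{a+1}_j(I;i)&=\{y\in\R^I:\text{every }y'\in Q(I\cup\{i\})\text{ with }y'|_I=y\text{ lies in }R^a_j(I\cup\{i\})\},\\
R^{a+1}_j(I)&=\textstyle\bigcup_{i\in[n]}R^{a+1}_j(I;i).
\end{align*}
Informally, $R^a_j(I)$ consists of the observations from which $a$ more queries rule out $\sigma\cup\{j\}$, provided the answers come from $\M$. All these sets are open. Indeed, $R^0_j(I)$ has compact complement, and the complement of $R^{a+1}_j(I;i)$ is the projection of the compact set $Q(I\cup\{i\})\setminus R^a_j(I\cup\{i\})$.

We claim that the empty vector lies in $R^V_j(\emptyset)$. Pad the checker for $j$ so that it makes exactly $V$ queries. We show, by downward induction on $r$, that if its observations after $r$ queries form a vector $y\in Q(I)$, then $y\in R^{V-r}_j(I)$.

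For $r=V$, write $y=g_\mu|_I$ with $\mu\in\M$ and $I\subset I(\mu)$. If $y\notin R^0_j(I)$, then some $g\in K[I,g_\mu]$ has $\sigma\cup\{j\}\subset B(g)$. The checker therefore accepts on the observations $y$. By Lemma~\ref{lem:cert}, $\mu$ is decided and $B(g_\mu)=B(g)\supsetneq\sigma$, contrary to our supposition. For $r<V$, let $i$ be the checker's next query. The induction hypothesis applies to every $y'\in Q(I\cup\{i\})$ extending $y$, so $y\in R^{V-r}_j(I;i)$. This proves the claim.

\textbf{Step 2: Running the checkers continuously.} Take $Y$, $X$ and $O_j$ for this $\sigma$, and let $Z=Y\times[0,1]$ and $X'=X\times[0,1]$. For $r=0,\dots,V$ we construct a continuous map $\mu_r:Z\to\M$ and a finite open cover $\U_r$ of $X'$. Each $\mu_r(z)$ has length at most $t+(\kappa+2)r$ and extends $\mu_0(z)$. Each $U\in\U_r$ carries labels $j_U\notin\sigma$ and $I_U\subset[n]$ such that, for all $z=(p,\tau)\in U$,
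\begin{equation}\label{eq:inv}
p\in O_{j_U},\qquad I_U\subset I(\mu_r(z)),\qquad g_{\mu_r(z)}|_{I_U}\in R^{V-r}_{j_U}(I_U).
\end{equation}
Start with $\mu_0(p,\tau)=(1-\tau)\mu^++\tau\mu^-$ and the sets $(O_j\cap X)\times[0,1]$, labeled by $j$ and $\emptyset$. Step 1 gives \eqref{eq:inv}.

Given stage $r<V$, the sets
\[
U^i=\bigl\{z\in U: g_{\mu_r(z)}|_{I_U}\in R^{V-r}_{j_U}(I_U;i)\bigr\},\qquad U\in\U_r,\ i\in[n],
\]
form a finite open cover of $X'$. Let $\U_{r+1}$ be a refinement given by Lemma~\ref{lem:cover} with $k=\kappa+1$. For each $U'\in\U_{r+1}$, choose $U$ and $i$ with $U'\subset U^i$, and set
\[
j_{U'}=j_U,\qquad i_{U'}=i,\qquad I_{U'}=I_U\cup\{i\}.
\]
For $J\subset[n]$ with $|J|\le\kappa+2$, let
\[
Z_J=Z\setminus\bigcup\bigl\{\overline{U'}:U'\in\U_{r+1},\ i_{U'}\notin J\bigr\}.
\]
These sets are open in $Z$. They cover $Z$, because each point lies in at most $\kappa+2$ of the closures. Take a continuous partition of unity $(c_J)$ such that $c_J$ vanishes outside $Z_J$. Define $\mu_{r+1}(z)$ by sampling $s\sim\mu_r(z)$, independently sampling $J$ with probability $c_J(z)$, and appending the elements of $J$ to $s$ in increasing order. This map is continuous, extends $\mu_r$, and obeys the length bound.

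To verify \eqref{eq:inv}, let $z\in U'\subset U^i$. The first condition is inherited from $U$. Every $J$ with $c_J(z)>0$ contains $i$, so $I_{U'}\subset I(\mu_{r+1}(z))$. Consequently $y'=g_{\mu_{r+1}(z)}|_{I_{U'}}$ lies in $Q(I_{U'})$. Since $\mu_{r+1}(z)$ extends $\mu_r(z)$ and $I_U\subset I(\mu_r(z))$, we have
\[
y'|_{I_U}=g_{\mu_r(z)}|_{I_U}\in R^{V-r}_{j_U}(I_U;i).
\]
Hence $y'\in R^{V-r-1}_{j_U}(I_{U'})$, as required.

Write $g(z)=g_{\mu_V(z)}$. At stage $V$, \eqref{eq:inv} yields the following:
\begin{equation}\label{eq:avoid}
\text{each }z=(p,\tau)\in X'\text{ has some }j\notin\sigma\text{ with }p\in O_j\text{ and }\sigma\cup\{j\}\not\subset B(g(z)).
\end{equation}

\textbf{Step 3: The fixed point.} Let $\psi(g)=\min_{j\notin\sigma}\ell_j(g)-\min_{j\in\sigma}\ell_j(g)$ if $\sigma\ne\emptyset$, and let $\psi\equiv0$ otherwise. Since $z\mapsto g(z)$ is continuous, Kakutani's theorem applies to the correspondence
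\[
z\ \longmapsto\ Y_{g(z)}\times\argmax_{\tau'\in[0,1]}\tau'\,\psi(g(z)).
\]
Let $z=(p,\tau)$ be a fixed point and let $g=g(z)$. If $\psi(g)>0$, then $\tau=1$. In that case $\mu_V(z)$ extends $\mu^-$, so $g\in K_{\mu^-}$ and $\psi(g)<0$, which is impossible. Likewise, $\psi(g)<0$ gives $\tau=0$, so $g\in K_{\mu^+}$ and $\psi(g)>0$.

Thus $\psi(g)=0$. As $\mu_V(z)$ is flat, this means that $B(g)\supsetneq\sigma$. Since $p\in Y_g$, we have $z\in X'$, and \eqref{eq:avoid} contradicts \eqref{eq:tie}.
\end{proof}

\subsection{Putting It Together}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Apply Lemma~\ref{lem:cross} with $\sigma=I_0=\emptyset$ and with $\mu^\pm$ concentrated on the empty history. This gives a decided mixture of length at most $(\kappa+2)V$.

\textbf{Step 1: The first pair.} Call this mixture $\mu$, and let $I$ witness that it is decided. By Carath\'eodory's theorem in $\R^I$, some mixture $\mu'$ on at most $V+1$ histories from the support of $\mu$ satisfies $g_{\mu'}|_I=g_\mu|_I$. Then $\mu'$ is decided, contradicting Lemma~\ref{lem:small}.

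\textbf{Step 2: The second pair.} Let $\mu^+$ be any decided mixture of length at most $t\le T-(\kappa+3)V$, with witness $I_0$. Let $\sigma=B(g_{\mu^+})$ and fix $j_0\in\sigma$. By Lemma~\ref{lem:cert}, $I_0$ reads $\sigma$. The vectors $((\ell_j-\ell_{j_0})(f^s))_{j\in\sigma}$ lie in a space of dimension at most $\kappa$ and have mean zero under $\mu^+$. By Carath\'eodory's theorem, there is a flat mixture on at most $\kappa+1$ histories from the support of $\mu^+$.

Run the checker for $j_0$ against this small mixture. When it asks for arm $i$, append $i$ to every history in the support and return the mixture's value at $i$. The result is a flat mixture $\mu^-$ of length at most $t+V$ on at most $\kappa+1$ histories. By \eqref{eq:causal}, the answers given are those of $g_{\mu^-}$. By Lemma~\ref{lem:small}, $\mu^-$ is not decided, so the checker rejects. Throughout $K_{\mu^-}$, therefore, $j_0$ is not best and all items of $\sigma$ are tied. So $B\cap\sigma=\emptyset$ there, and in particular $\sigma\ne[m]$. Lemma~\ref{lem:cross} now gives a decided mixture of length at most $t+(\kappa+3)V$ whose best set strictly contains $\sigma$.

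Since $(\kappa+2)V+(\kappa+1)(\kappa+3)V\le T$, we can repeat this $\kappa+1$ times. We obtain $g^0,\dots,g^{\kappa+1}\in K$ with
\[
B(g^0)\subsetneq B(g^1)\subsetneq\dots\subsetneq B(g^{\kappa+1}).
\]
All differences within $B(g^i)$ vanish at $g^i$, while some difference within $B(g^{i+1})$ does not. So the span of the differences grows strictly at each step and reaches dimension at least $\kappa+1$. This contradicts the definition of $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: The interior.} Let $f^*\in\ri\F$, and run Algorithm~\ref{alg} with either pair $(T,\eta)$ from Lemma~\ref{lem:progress}. The optimum in each phase is attained, because $\Phi$ takes finitely many values. The item $b(f^*)$ is always alive, so the output is correct. If phase $k$ is started, then at that moment $w_*\le\Phi(K)\le(1-\eta)^{k-1}$. Hence there are at most $1+\eta^{-1}\ln(1/w_*)$ phases and at most $T\eta^{-1}\ln(e/w_*)$ queries. The better of the two pairs gives the stated bound.

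\textbf{Step 2: The boundary.} Fix $g\in\ri\F$. For any $f^*\in\F$, the functions $f^{(k)}=(1-1/k)f^*+g/k$, $k\ge1$, lie in $\ri\F$. A query to $f^*$ reveals the same coordinate of every $f^{(k)}$. Maintain an infinite set of indices $k$ whose runs of Algorithm~\ref{alg} have so far made identical queries. Their next action, a query or an output, ranges over a finite set. Perform an action chosen by infinitely many of them, and retain those indices.

For all large $k$ we have $B(f^{(k)})\subset B(f^*)$. So the runs for large $k$ obey the bound of Step 1 with the value $w_*$ belonging to $f^*$, and they output elements of $B(f^*)$. The same is then true of the simulation.
\end{proof}

\section{Non-Adaptive Checking Proofs}

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\eta=1/(\kappa+2)$ and $W=\Phi(K)>0$. We show that querying one of the sets $N_j$ guarantees a potential of at most $(1-\eta)W$. The theorem then follows as above, with $T=\loc(\F)$. Suppose not. Then \eqref{eq:light} holds as before, and for each $j$ there is an $f^j\in K$ with $w(A(K[N_j,f^j]))>(1-\eta)W$.

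\textbf{Step 1: The fixed point.} Take $Y$, $X$ and $O_j$ for $\sigma=\emptyset$. Apply Lemma~\ref{lem:cover} to the cover $\{O_j\cap X\}$ and take a subordinate partition of unity. This gives a continuous probability vector $(c_j(p))_{j\in[m]}$ on $X$, with at most $\kappa+1$ nonzero entries, such that $c_j$ vanishes outside $O_j$.

Extend $F(p)=\sum_jc_j(p)f^j$ to a continuous map $Y\to\conv\{f^1,\dots,f^m\}$, by Tietze's theorem followed by nearest-point projection. Kakutani's theorem gives $p\in Y_{F(p)}\subset X$. Let $g=F(p)$ and $S=\{j:c_j(p)>0\}$. By \eqref{eq:tie}, $S\subset B(g)$.

As in Lemma~\ref{lem:small}, at least two items are alive in all the sets $K[N_j,f^j]$, $j\in S$. Choose such an item $a\ne b(g)$, and choose $h^j\in K[N_j,f^j]$ with $b(h^j)=a$. Then $h=\sum_{j\in S}c_j(p)h^j$ has $b(h)=a$.

\textbf{Step 2: The functions $g$ and $h$ have the same best items.} Fix $j_0\in S$. Call an item $k$ \emph{adjacent} if $S\cup\{k\}\subset B(g')$ for some $g'\in K$. For adjacent $k$ and $j\in S$, apply Lemma~\ref{lem:cert} at $g'$ with $I=N_j$. It shows that $\ell_k-\ell_{j_0}$ has the same value at $h^j$ and $f^j$. Averaging over $j$, we see that $\ell_k-\ell_{j_0}$ is constant on the segment from $g$ to $h$.

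Every item of $B(g)$ is adjacent, so $\ell_k-\ell_{j_0}$ is positive at $g$ for every non-adjacent $k$. Suppose that one of these differences vanishes somewhere on the segment, and consider the first point at which any of them does. At that point all differences are nonnegative, so the items of $S\cup\{k\}$ are all best. This makes $k$ adjacent, which is impossible. Hence $B(h)=B(g)$, contradicting $b(h)\ne b(g)$.
\end{proof}

\subsection{The Lower Bound}

The construction chains together copies of a resisting oracle in the style of \cite{ny}. It then hides the local information at each item by polynomial secret sharing \cite{shamir}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: The gadget.} Let $\Delta$ be the simplex with vertices $e_0,\dots,e_d$ and barycentric coordinates $p_0,\dots,p_d$. Put $M=2(d+1)$ and $\epsilon=M^{-d}$. A \emph{word of level $t$} is a sequence $\nu=(a_0,\dots,a_t)$ of distinct letters from $\{0,\dots,d\}$ with $a_0=0$. Define
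\[
L_\nu(p)=\begin{cases}M^{-t}p_{a_t}+\theta_\nu,& t<d,\\ \epsilon(1-p_{a_d})+\theta_\nu,&t=d,\end{cases}
\qquad\qquad \phi_\nu=\max_{\nu'\text{ a prefix of }\nu}L_{\nu'} .
\]
The offsets $\theta_\nu$ lie in $(0,\epsilon/2)$ for $t<d$ and in $(\epsilon/2,\epsilon)$ for $t=d$. We write $\pi$ for words of level $d$. For almost every choice of offsets, three properties hold.
\begin{enumerate}[label=(G\arabic*),leftmargin=1.1cm]
\item If $\pi$ ends in $a$, then $\phi_\pi=\epsilon(1-p_a)+\theta_\pi$ near $e_a$.
\item For each $p\in\Delta$ and each $\nu$ of level $t\le d-2$, there is a one-letter extension $\nu'$ such that all $\phi_\pi$ with prefix $\nu'$ coincide near $p$. If $p=e_a$, then $a$ occurs in $\nu'$.
\item At each $p$, the germs of the $\phi_\pi$ and of the affine functions span a space of dimension at most $2d$ modulo constants.
\end{enumerate}
Property (G1) follows from the ranges of the offsets.

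For (G2), let $p_a$ be a largest coordinate of $p$. Append $a$ if it is unused, and any unused letter otherwise. Then $\phi_{\nu'}(p)>M^{-(t+1)}/(d+1)=2M^{-(t+2)}$, which exceeds every piece of level at least $t+2$.

For (G3), call $\nu$ \emph{tight} at $p$ if $L_\nu(p)=L_{\nu'}(p)$ for some proper prefix $\nu'$. For $d+1$ distinct words, each paired with a proper prefix, the linear forms $\theta_\nu-\theta_{\nu'}$ are independent, as one sees by eliminating a longest word first. If all these words are tight at a common point, the values of the forms lie in a fixed affine image of $\Delta$, which has dimension at most $d$. So for almost all offsets, at most $d$ words are tight at any point. If $\nu$ is not tight, the germ of $\phi_\nu$ is either affine or equal to that of its parent word. By induction, every germ is affine or belongs to a tight word, and (G3) follows.

\textbf{Step 2: A tree of gadgets.} Take a copy $\Delta_u$ of $\Delta$ for each string $u$ over $[d]$ of length less than $h$. Glue $e_a\in\Delta_u$ to $e_0\in\Delta_{ua}$, and call the resulting space $\Omega$. Let $\omega=(\pi_1,\dots,\pi_h)$ have last letters $b_1,\dots,b_h$. Define $G_\omega$ to be the continuous function on $\Omega$ that vanishes at $e_0$ of the root copy and that equals, up to a constant on each copy,
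\[
\epsilon^i\phi_{\pi_i}\ \text{ on }\Delta_{b_1\cdots b_{i-1}}\quad(i=1,\dots,h),\qquad 1-p_0\ \text{ on every other copy.}
\]
We call the first $h$ copies the \emph{path} of $\omega$. Let $\mathcal G$ be the convex hull of the $G_\omega$. Its members are convex on each copy.

A \emph{slope} at a vertex $e$ of a copy is a derivative in a direction $q-e$, with $q$ in the opposite facet. We claim that at a gluing point, any slope on one side plus any slope on the other is nonnegative. For $G_\omega$, if the child copy is off the path, its slopes equal $1$ and those of the parent are at least $-1$. If the child carries $\epsilon^{i+1}\phi_{\pi_{i+1}}$, its slopes are at least $-\epsilon^{i+1}$, and those of the parent equal $\epsilon^{i+1}$ by (G1). The claim extends to $\mathcal G$ by linearity.

Join a local minimizer of $G\in\mathcal G$ to any other point by segments through successive gluing points. By convexity, $G$ is nondecreasing on the first segment. Its backward slope at the end of that segment is then nonpositive, so by the claim $G$ is nondecreasing on the next segment, and so on. Thus local minima are global. By the same argument and (G1), the unique minimizer of $G_\omega$ is $e_{b_h}\in\Delta_{b_1\cdots b_{h-1}}$.

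\textbf{Step 3: Items and arms.} Triangulate $\Delta$ so that every $\phi_\pi$ is affine on each simplex. The items are the vertices $z$ of this triangulation in all copies, with values $G(z)$. Their number is at most $C_dd^h$ for a constant $C_d$, and hence at most $d^{2h}$ for large $h$. An item is best exactly when it is a local minimizer on $\Omega$. Each item lies in at most two copies, so by (G3) the germ of $G-G(z)$ at $z$ has linear coordinates $\gamma_z(G)\in\R^{4d}$.

The arms are the pairs $(z,c)$ with $c\in[2r]$. Let $\F$ consist of all vectors
\[
f_{z,c}=\sum_{i=1}^{r}\xi_{z,i}\,c^{\,i-1}+\sum_{i=1}^{4d}\gamma_{z,i}(G)\,c^{\,r+i-1},\qquad G\in\mathcal G,\ \xi_z\in\R^r .
\]
This class is convex. By interpolation, the $2r$ arms at $z$ determine $\gamma_z(G)$ linearly. The germs determine the increments of $G$ along the edges of the triangulation, so each $G(z)$ is a linear function of $f$, as the model requires.

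Since $\gamma_z$ decides whether $z$ is best, we have $\loc\le2r$. The proof of Lemma~\ref{lem:cert}, with the linear map $f\mapsto\gamma_z$ in place of $f\mapsto f|_I$, gives $\kappa\le4d$.

\textbf{Step 4: The adversary.} At each item $z$, answer $0$ to the first $r$ distinct queries. For any $G$, exactly one choice of $\xi_z$ fits $r$ such answers. At the next distinct query, \emph{open} $z$ by committing to $\gamma_z$, which fixes all its arms. Every $G_\omega$ that agrees with the opened germs is then consistent with all answers.

The adversary maintains words $\pi_1,\dots,\pi_{i-1}$ and a prefix $\nu$ of $\pi_i$ of level at most $d-2$. Let $\Delta_u$, with $u=b_1\cdots b_{i-1}$, be the current copy. To open $z$, let $p=z$ if $z\in\Delta_u$, and otherwise let $p$ be the vertex of $\Delta_u$ through which $z$ is reached. Extend $\nu$ by one letter using (G2).

All remaining $\omega$ now give the same $\gamma_z$. On $\Delta_u$ this is (G2). On every other copy that is not below $\Delta_u$, the function is already fixed up to a constant. Finally, if $z$ lies in $\Delta_{ua}$ or a descendant of it, then $p=e_a$. In that case $a$ occurs in the extended prefix, so $a\ne b_i$ and these copies are off the path.

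When $\nu$ reaches level $d-1$, the word $\pi_i$ is determined, and the adversary starts $\pi_{i+1}$ from the prefix $(0)$. Each opening adds one letter. Fewer than $r(d-1)h$ queries cause fewer than $(d-1)h$ openings, after which two values of $b_h$ remain possible. These give different unique best items, so $\best\ge r(d-1)h$.
\end{proof}

\end{document}
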